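\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hp}{\widehat{\pi}}
\newcommand{\xin}{x_{\mathrm{in}}}

\title{Safe Policy Improvement with an Estimated Baseline:\\ A Sharp Threshold for Reusing the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many safe policy improvement algorithms take as input the baseline policy that generated the data. Sim\~ao, Laroche and Tachet des Combes state that any such algorithm remains safe when the baseline is replaced with its maximum likelihood estimate from the same data. We show that this is false for every estimator, and we determine how much of it can be saved. Suppose that the baseline is estimated from $N$ trajectories and that the algorithm runs on $n$ of them. With $S$ states, $A$ actions and a fixed confidence level, the ratio $N/n$ needed to keep all safe algorithms safe is $\Theta(S\sqrt A)$. If a state, once reached, is visited at most $L$ times on average, it is $\Theta(\sqrt{SA}+S\min\{L,\sqrt A\})$. The lower bound holds for all estimators. The maximum likelihood estimate matches it up to a logarithm, and a rounded version matches it up to a constant. Reusing the data is essential: an estimator that leaves out the algorithm's $n$ trajectories needs $N/n=\Omega(SA)$. The positive result rests on a finite de Finetti theorem for policies.
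\end{abstract}

\section{Introduction}

In batch Reinforcement Learning, a policy is trained on trajectories that were collected by another policy, the baseline. A safe policy improvement algorithm promises that, with high probability, its output is not much worse than the baseline.

Such promises have been obtained in several ways. Thomas et al.~\cite{Thomas} certify a candidate policy by importance sampling. Petrik et al.~\cite{Petrik} compare it with the baseline over a set of plausible models. The SPIBB algorithms~\cite{Laroche,Nadjahi} stay close to the baseline wherever data is scarce. Sharma et al.~\cite{Sharma} change only a few well-observed decisions and defer to the baseline elsewhere. All of these methods need the baseline, for training or for deployment.

Sim\~ao et al.~\cite{Simao} proposed a general way to remove this requirement. Their main theorem says that \emph{any} safe algorithm stays approximately safe when it is given the maximum likelihood estimate (MLE) of the baseline. The argument is that the MLE explains the dataset at least as well as the true baseline, and can therefore be treated as the policy that generated it. They expect the same of any estimate that could have generated the data. The evidence since then has been mixed. Estimating the behavior policy can improve importance sampling~\cite{Hanna}, while Sharma et al.~\cite{Sharma} report experiments in which it degrades SPIBB.

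Imitation learning has meanwhile clarified how good the estimate itself is. Rajaraman et al.~\cite{Rajaraman} bound its expected loss independently of the number of actions. A bound on its value, however, does not control what another algorithm does with it. Foster et al.~\cite{Foster} show that maximum likelihood over a finite class $\Pi$ containing the baseline learns the law of a trajectory within squared Hellinger distance $O(\log|\Pi|/N)$. This suggests a repair by sample splitting: estimate the baseline on most of the data, and run the algorithm on a held-out part so small that it cannot tell the estimate from the truth. For tabular policies, that part is about a $1/(SA)$ fraction of the data.

We ask \emph{for how many of its own training trajectories an estimated baseline can stand in for the true one}. We make three contributions.
\begin{enumerate}
\item We prove that a fraction of order $1/(\sqrt{SA}+S\min\{L,\sqrt A\})$ of the training trajectories is close in total variation to fresh trajectories of the estimated policy in the true environment, jointly with the estimate. Every safe algorithm remains safe on that fraction (Section~\ref{sec:upper}).
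\item We refute the main theorem of~\cite{Simao}. A simple Monte Carlo algorithm, safe with the true baseline, suffers a constant loss with every estimator, for fixed $S$ and $A$ and arbitrarily large $N$ (Section~\ref{sec:two}).
\item We prove that the fraction above is optimal among all estimators, and that sample splitting cannot do better than $1/(SA)$ (Section~\ref{sec:loops}).
\end{enumerate}

The closest earlier results are finite de Finetti theorems. With one state and one-step trajectories, our first result reduces to the comparison of sampling with and without replacement, due to Stam~\cite{Stam} and to Diaconis and Freedman~\cite{DF}. Zaman~\cite{Zaman86} proved a version for Markov chains, in which the transition probabilities of the approximating chains are free. Here the transitions must be those of the true environment, and only the policy may be fitted. Conditioning on an estimate while keeping a test valid is also the aim of approximate co-sufficient sampling~\cite{BJ}.

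\section{Background}

This section fixes the setting and recalls the statement that we examine.

\subsection{Preliminaries}

A Markov Decision Process (MDP) has a set $\mathcal X$ of $S$ non-terminal states, a set $\mathcal A=\{1,\dots,A\}$ of actions, an initial state $\xin$, a terminal state $\dagger$ and a discount factor $\gamma\in(0,1)$. Action $a$ in state $x$ produces an \emph{outcome} $o=(r,x')$ with law $K(\cdot|x,a)$, where $|r|\le R_{\max}$ and $x'\in\mathcal X\cup\{\dagger\}$. Policies are stationary. The performance $\rho(\pi)$ is the expected discounted return from $\xin$, and $V^\pi$, $Q^\pi$ are the usual value functions. Returns are bounded by $V_{\max}=R_{\max}/(1-\gamma)$ in absolute value. We write $P_\pi^n$ for the law of $n$ independent trajectories of $\pi$.

An \emph{instance} is an MDP together with a baseline $\pi_b$ whose trajectories are almost surely finite. The dataset is $\D\sim P^N_{\pi_b}$, and $\D_n$ consists of its first $n$ trajectories. Throughout,
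\[
\lambda=n/N.
\]
Let $N_x$ and $n_x$ count the visits to $x$ in $\D$ and in $\D_n$. Let $v_x$ count them in a single baseline trajectory, and put $p_x=\PP(v_x\ge1)$. Given $v_x\ge1$, the variable $v_x$ is geometric on $\{1,2,\dots\}$. We call its mean $L_x$, with $L_x=1$ if $p_x=0$. Thus
\begin{equation}\label{eq:moments}
\E v_x=p_xL_x,\qquad \E v_x^2\le 2p_xL_x^2 .
\end{equation}
If states never repeat, as in a layered MDP, then $L_x=1$ for all $x$.

The letter $C$ denotes absolute constants, and $H$ and $I$ denote entropy and mutual information. Besides the usual concentration and information inequalities, we use three standard facts.
\begin{itemize}
\item[(F1)] A variable on $\{0,1,\dots\}$ with mean $u$ has entropy at most $1+\log(1+u)$.
\item[(F2)] The probability that $i$ independent draws from a law on at most $M$ points are distinct is at most $\exp(-\binom i2/M)$. (By Maclaurin's inequality, the uniform law maximizes this probability.)
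\item[(F3)] If $\sum_a\pi'(a|x)Q^\pi(x,a)\ge V^\pi(x)$ for all $x$, then $\rho(\pi')\ge\rho(\pi)$.
\end{itemize}

\subsection{Safe Policy Improvement with a Plug-in Baseline}

An \emph{algorithm} $\alpha$ maps a policy and $n$ trajectories to a policy. It is \emph{$(\zeta,\delta)$-safe} if, for every MDP, every policy $\pi$ and $\D'\sim P^n_\pi$,
\[
\PP\big(\D'\text{ is finite and }\rho(\alpha(\pi,\D'))<\rho(\pi)-\zeta\big)\le\delta .
\]
An \emph{estimator} is a possibly randomized map from $\D$ to a policy $\hp$. It is \emph{held-out} if it ignores $\D_n$. The \emph{plug-in policy} is $\alpha(\hp,\D_n)$. In this notation, the main theorem of~\cite{Simao} reads as follows.

\begin{claim}[\cite{Simao}]\label{claim}
Let $n=N$, let $\alpha$ be $(\zeta,\delta)$-safe and let $\hp$ be the MLE. With probability at least $1-\delta-2\delta'$,
\[
\rho(\alpha(\hp,\D))\ge\rho(\pi_b)-\zeta-2V_{\max}\sqrt{\frac{3SA+4\log(1/\delta')}{2N}} .
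\]
\end{claim}

The next section proves a statement of this kind for small $\lambda$. Section~\ref{sec:lower} shows that the restriction on $\lambda$ is necessary.

\section{Reusable Baseline Estimates}\label{sec:upper}

We generate trajectories from stacks of cards, as in~\cite{DFu}. Each state $x$ has an infinite stack of independent cards $(a,o)$, with $a\sim\pi_b(\cdot|x)$ and $o\sim K(\cdot|x,a)$. The $k$-th visit to $x$, counted across trajectories, uses the $k$-th card of its stack. This produces independent baseline trajectories $\tau_1,\tau_2,\dots$.

Let $c(r)\in\mathbb N^{\mathcal X}$ count the cards used by the first $r$ trajectories. The remaining cards form fresh stacks, independent of these trajectories. Let $\Sigma$ list the actions on all the cards, without their outcomes.

We start with an auxiliary lemma. It is the last-exit argument behind the urn models for Markov chains~\cite{Whittle,Zaman84}, and we include its proof for completeness.

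\begin{lemma}\label{lem:perm}
Suppose that the first $r$ trajectories are finite. Permuting the first $c_x(r)-1$ cards of any stack $x$ leaves them finite and leaves the vector $c(r)$ unchanged.
\end{lemma}

\begin{proof}
Call the first $c_y(r)$ cards of each stack $y$ old. Exactly $r$ old cards point to $\dagger$, and
\[
c_y(r)=r\mathbf 1\{y=\xin\}+\#\{\text{old cards pointing to }y\}.
\]
Run $r$ trajectories with the permuted stacks. While only old cards have been used, there have been at most $c_y(r)$ arrivals at each $y$, so the next card is also old. Hence the run ends, and it uses all the old cards that point to $\dagger$.

Suppose that some states have an unused old card. Among them, take the state $y$ whose last visit in the original run was latest. Its last old card was not moved and is unused, so it points to some $z\ne\dagger$. Then $z$ has received fewer than $c_z(r)$ arrivals, and it also has an unused old card. But the original run visited $z$ after its last visit to $y$, a contradiction.
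\end{proof}

\subsection{Estimators and analysis}

Given integers $m_x\le N_x$, let $\hp(\cdot|x)$ be the empirical law of the first $m_x$ actions taken at $x$ in $\D$, and the uniform law if $m_x=0$. We use two choices of the form
\[
m_x=\big(g(N_x)-O_x\big)_+,
\]
where $O_x$ counts the visits to $x$ in the last $j$ trajectories of $\D$.
\begin{itemize}
\item The \emph{MLE} has $g(k)=k$ and $j=0$. This is the estimator of~\cite{Simao}.
\item The \emph{rounded MLE} has $g(0)=0$ and $g(k)=2^{\lfloor\log_2k\rfloor}$ for $k\geq1$. It draws $j$ uniformly from $\{0,\dots,\lfloor N/8\rfloor\}$.
\end{itemize}
Rounding limits what the denominators of $\hp$ reveal about the observed transitions. Neither estimator depends on $n$.

In the analysis, the stacks generate the first $N-j$ trajectories of $\D$. The variable $\xi$, which consists of $j$ and the last $j$ trajectories, is drawn independently of the stacks. Note that $m=(m_x)_x$ is a function of $\xi$ and $c(N-j)$, and that $m_x\le c_x(N-j)$.

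\begin{lemma}\label{lem:short}
Let $n\le N/4$, $\mu_x=\E n_x$ and $\bar m_x=\mu_x/(8\lambda)$. For both estimators,
\[
\PP(n_x\ge1,\ m_x<\bar m_x)\le32\lambda
\qquad\text{and}\qquad
\PP(n_x>\bar m_x/4)\le32\lambda .
\]
\end{lemma}

\begin{proof}
We may assume that $p_x>0$. The second bound is Markov's inequality. For the first, fix $j$ and let $v^i$ count the visits to $x$ in trajectory $i$. Then
\[
m_x\ge \frac{N_x}2-O_x\ge U:=\frac12\Big(\sum_{n<i\le N-j}v^i-\sum_{N-j<i\le N}v^i\Big).
\]
By \eqref{eq:moments}, $\E U\ge Np_xL_x/4=2\bar m_x$ and $\operatorname{Var}U\le Np_xL_x^2/2$. Chebyshev's inequality gives $\PP(U<\bar m_x)\le32/(Np_x)$. Finally, $U$ is independent of $\D_n$, and $\PP(n_x\ge1)\le np_x$.
\end{proof}

The next lemma bounds what $m$ reveals about $\D_n$ once the actions on the cards are known. Averaging the chain rule over a random amount of conditioning is a known device; see for instance~\cite{RT}.

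\begin{lemma}\label{lem:info}
Let $n\le N/4$ and $\mathcal I=I(\D_n;m\mid\Sigma,\xi)$. Then $\mathcal I\le C\lambda S$ for the rounded MLE, and $\mathcal I\le C\lambda\sum_x\log(2NL_x)$ for the MLE.
\end{lemma}

\begin{proof}
Consider $N$ trajectories generated by one family of stacks. Put $W=(g(c_x(N)))_x$ and $I_i=I(\tau_i;W\mid\Sigma,\tau_1,\dots,\tau_{i-1})$. By the chain rule,
\begin{equation}\label{eq:chain}
\sum_{i=1}^NI_i\le H(W)\le\sum_xH(g(N_x)).
\end{equation}

\emph{The MLE.} The stacks are fresh after $i-1$ trajectories, so $I_i=I(\tau_1;c(N-i+1)\mid\Sigma)$. Given $\Sigma$ and $\tau_1,\dots,\tau_r$, the law of $c(r+1)$ depends only on $\Sigma$ and $c(r)$. By data processing, $I_i$ is therefore nondecreasing in $i$. Hence $\mathcal I=I_1+\dots+I_n\le\lambda H(W)$, and (F1) gives the result.

\emph{The rounded MLE.} Fix $j$. Without changing the joint law, we can let $\tau_1,\dots,\tau_j$ play the role of the trajectories in $\xi$, and let the remaining cards play the role of the stacks. Then $\D_n$ becomes $(\tau_{j+1},\dots,\tau_{j+n})$, the conditioning becomes $(\Sigma,\tau_1,\dots,\tau_j)$, and $m=(W-c(j))_+$. The information given $j$ is thus at most $I_{j+1}+\dots+I_{j+n}$. Each $I_i$ appears for at most $n$ values of $j$, so averaging gives $\mathcal I\le8\lambda H(W)$.

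By \eqref{eq:chain}, it remains to show that $H(g(N_x))\le C$ when $p_x>0$. Let $F\sim\mathrm{Bin}(N,p_x)$ count the trajectories that visit $x$. Write $\E'$ for the expectation given $F\ge1$, and put $\nu=1+Np_x$. Then $\E'F\le\nu$. Moreover,
\[
\E\frac{\mathbf 1\{F\ge1\}}{F+1}=\frac{\PP(\mathrm{Bin}(N+1,p_x)\ge2)}{(N+1)p_x}\le\frac{\PP(F\ge1)}{Np_x},
\]
which gives $\E'[\nu/F]\le3$.

A geometric variable $G$ with mean $L_x$ satisfies $\PP(G\le u)\le u/L_x$, so $\E\log(G/L_x)\ge-1$. Given $F$, the count $N_x$ is a sum of $F$ such variables. By concavity of the logarithm, $T=\log(N_x/(\nu L_x))$ satisfies $\E'T\ge-1-\log3$. Also $\E'e^T\le1$, so $\E'|T|=2\E'T_+-\E'T\le5$. Given $F\ge1$, the integer $\lfloor\log_2N_x\rfloor$ is thus at bounded mean distance from a fixed integer, and it has bounded entropy by (F1). The indicator of $F\ge1$ adds at most $\log2$.
\end{proof}

We can now state the sense in which the estimate could have generated the data. Define
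\[
\Phi=\sqrt{SA}+\sum_{x}\min\{L_x,\sqrt A\}\ \le\ 2S\sqrt A .
\]

\begin{theorem}[Finite de Finetti theorem for policies]\label{thm:df}
Given $\hp$, draw $\widetilde\D\sim P^n_{\hp}$ in the true MDP. For every instance, the total variation distance between the laws of $(\hp,\D_n)$ and $(\hp,\widetilde\D)$ is at most
\[
\eta=\begin{cases}
C\sqrt{\lambda\Phi}&\text{for the rounded MLE},\\[2pt]
C\sqrt{\lambda\big(\Phi+\sum_x\log(2NL_x)\big)}&\text{for the MLE}.
\end{cases}
\]
\end{theorem}

\begin{proof}
We may assume that $\lambda\Phi\le1/4$, so that $n\le N/4$. Write $\D_n$ as one sequence of steps $(x_t,a_t,o_t)$, followed by blanks. Let $h_t$ denote the first $t-1$ steps.

\emph{Step 1: the actions are drawn without replacement.}
Let $Z$ consist of $\xi$, of $m$, and, for each $x$ with $m_x\ge1$, of the $m_x$-th action of stack $x$ and the multiset of its first $m_x-1$ actions. The variable $Z$ determines $\hp$, and it is a function of $(\xi,m,\Sigma)$.

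Fix a value of $m$ and a permutation of the first $m_x-1$ cards of stack $x$. This permutation preserves the law of the stacks. By Lemma~\ref{lem:perm}, applied to it and to its inverse, it also preserves the event that $m$ takes this value, and it leaves $Z$ unchanged on that event. So the law of the stacks given $Z$ is invariant under all such permutations.

For $k<m_x$, let $q_{x,k}$ be the empirical law of the actions on cards $k,\dots,m_x-1$ of stack $x$. It is determined by $Z$ and the first $k-1$ actions of that stack. If step $t$ is the $k$-th visit to $x$, then $h_t$ involves only the first $k-1$ cards of stack $x$. By the invariance, $a_t$ has law $q_{x,k}$ given $(Z,h_t)$. Likewise, the $k$-th action of the stack has law $q_{x,k}$ given $Z$ and the earlier actions of that stack.

\emph{Step 2: estimates for one stack.}
Fix $x$ with $m_x\ge4$. In this step we write $m$ for $m_x$, $\hp$ for $\hp(\cdot|x)$ and $q_k$ for $q_{x,k}$. Define
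\[
\|f\|^2=\sum_{a:\,\hp(a)>0}\frac{f(a)^2}{\hp(a)},\qquad Y_{x,k}=m\|q_k-q_1\|^2 .
\]
Let $k\le m/4$. Since $q_k\le\frac m{m-k}\hp$, we have $\KL(q_k\|\hp)\le\|q_k-\hp\|^2\le\frac k{m-k}$. In particular $\|q_1-\hp\|^2\le\frac4{3m}$. Using also $\|q_k-\hp\|^2\le2\|q_k-q_1\|^2+2\|q_1-\hp\|^2$, we obtain
\begin{equation}\label{eq:kl}
\KL(q_k\|\hp)\le\frac{\min\{2k,\ 2Y_{x,k}+3\}}{m}.
\end{equation}
If the $k$-th action is $a$, then $q_{k+1}-q_k=(q_k-e_a)/(m-k-1)$, where $e_a$ is the point mass at $a$. This increment is centered under either conditioning of Step~1. Since $m-k-1\ge m/2$, under either conditioning,
\begin{equation}\label{eq:drift}
\E[Y_{x,k+1}-Y_{x,k}\mid\cdot\,]\le\frac m{(m-k-1)^2}\sum_{a:\,\hp(a)>0}\frac{q_k(a)}{\hp(a)}\le\frac{6A}m .
\end{equation}
If $m_x<4$, we set $Y_{x,1}=0$.

\emph{Step 3: stopping.}
Let $\mathsf P$ and $\mathsf Q$ be the laws of $(Z,\D_n)$ and $(Z,\widetilde\D)$, where $\widetilde\D\sim P^n_{\hp}$ given $Z$. Just before a step that would be the $k$-th visit to $x$, we check the following conditions in order, and \emph{abort} if one of them holds:
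\[
\text{(i) } m_x<\bar m_x;\qquad
\text{(ii) } k>\bar m_x/4;\qquad
\text{(iii) } L_x>\sqrt A\text{ and }Y_{x,k}>\sqrt A .
\]
We also abort if the past actions are incompatible with $Z$, which has probability zero under $\mathsf P$. The decision depends only on $Z$ and the past. Every executed step has $m_x\ge\bar m_x$ and $k\le m_x/4$.

Let $\mathsf P^\circ$ and $\mathsf Q^\circ$ be the laws obtained by replacing all steps from the abort onwards with blanks. A sequence that finishes without an abort is unchanged, so Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\TV(\mathsf P,\mathsf Q)\le\mathsf P(\text{abort})+\sqrt{\KL(\mathsf P^\circ\|\mathsf Q^\circ)/2}.
\end{equation}
By Lemma~\ref{lem:short}, rules (i) and (ii) contribute at most $64\lambda S$ to the first term.

All expectations below are under the true law of the data. Let $\kappa_x\le n_x$ count the executed steps at $x$, and put $\Gamma_x=\sum_{k\le\kappa_x}\KL(q_{x,k}\|\hp(\cdot|x))$. Under $\mathsf Q$, actions follow $\hp$ and outcomes follow $K$. Under $\mathsf P$, the outcome $o_t$ follows $K$ given $(h_t,a_t)$. The chain rule therefore yields
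\begin{equation}\label{eq:split}
\KL(\mathsf P^\circ\|\mathsf Q^\circ)\le\sum_x\E\Gamma_x+\sum_tI(o_t;Z\mid h_t,a_t).
\end{equation}
In the last sum we have included the steps after the abort, whose terms are nonnegative.

\emph{Step 4: the outcomes.}
Given $(h_t,a_t)$, the outcome $o_t$ is independent of $(\Sigma,\xi)$. Moreover, $a_t$ is a function of $(\Sigma,h_t)$. Hence
\[
I(o_t;Z\mid h_t,a_t)\le I(o_t;m,\Sigma,\xi\mid h_t,a_t)=I(o_t;m\mid\Sigma,\xi,h_t).
\]
These terms add up to the quantity $\mathcal I$ of Lemma~\ref{lem:info}.

\emph{Step 5: the actions.}
States with $p_x=0$ contribute nothing. For the others, $\E[\kappa_x/m_x]\le\mu_x/\bar m_x=8\lambda$, with $0/0=0$.

Suppose first that $L_x>\sqrt A$. Whether a step is executed is decided before its action is read. We can thus sum \eqref{eq:drift} over the executed steps at $x$, of which there are at most $\bar m_x/4$:
\[
\E Y_{x,\kappa_x+1}\le6A\,\E[\kappa_x/m_x]\le48A\lambda .
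\]
By Markov's inequality, rule (iii) causes an abort at $x$ with probability at most $48\lambda\sqrt A$. Executed steps have $Y_{x,k}\le\sqrt A$, so \eqref{eq:kl} gives $\E\Gamma_x\le40\lambda\sqrt A$.

Suppose now that $L_x\le\sqrt A$. We use the second bound of \eqref{eq:kl} when $n_x\le2\mu_x$, and the first one otherwise:
\[
\Gamma_x\le\mathbf 1\{m_x\ge\bar m_x\}\sum_{k\le\min\{2\mu_x,\,m_x/4\}}\frac{2Y_{x,k}+3}{m_x}\;+\;\mathbf 1\{n_x>2\mu_x\}\frac{2n_x^2}{\bar m_x}.
\]
By \eqref{eq:drift}, $\E[Y_{x,k}\mid Z]\le6Ak/m_x$. The first term thus has mean at most $16\lambda(192A\lambda+3)$. The second is at most $8(n_x-\mu_x)^2/\bar m_x$. Since $\operatorname{Var}n_x\le2L_x\mu_x$ by \eqref{eq:moments}, its mean is at most $128\lambda L_x$.

Summing over the states gives $\mathsf P(\text{abort})\le C\lambda\Phi$ and
\[
\sum_x\E\Gamma_x\le C\Big(\lambda^2SA+\lambda\sum_x\min\{L_x,\sqrt A\}\Big)\le C\lambda\Phi,
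\]
because $\lambda\sqrt{SA}\le1$. The theorem follows from \eqref{eq:pinsker}, \eqref{eq:split} and Lemma~\ref{lem:info}, since $\hp$ is a function of $Z$.
\end{proof}

\begin{theorem}[Safe policy improvement with a reused estimate]\label{thm:safe}
Let $\alpha$ be $(\zeta,\delta)$-safe on $n$ trajectories, and let $\hp$ and $\eta$ be as in Theorem~\ref{thm:df}. For every instance and every $\delta'\in(0,1)$, with probability at least $1-\delta-2\delta'-\eta$,
\[
\rho(\alpha(\hp,\D_n))\ge\rho(\pi_b)-\zeta-2V_{\max}\sqrt{\frac{2\log(1/\delta')}{n}} .
\]
\end{theorem}

\begin{proof}
Let $\varepsilon=V_{\max}\sqrt{2\log(1/\delta')/n}$, and let $\bar\rho(\D')$ be the average return of a dataset $\D'$. Given $\hp$, safety and Hoeffding's inequality apply to $\widetilde\D$. So the event that $\D'$ is finite and satisfies
\[
\rho(\alpha(\hp,\D'))<\rho(\hp)-\zeta\qquad\text{or}\qquad\rho(\hp)<\bar\rho(\D')-\varepsilon
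\]
has probability at most $\delta+\delta'$ for $\D'=\widetilde\D$. By Theorem~\ref{thm:df}, it has probability at most $\delta+\delta'+\eta$ for $\D'=\D_n$. Finally, $\bar\rho(\D_n)\ge\rho(\pi_b)-\varepsilon$ with probability at least $1-\delta'$.
\end{proof}

\subsection{Theorem~\ref{thm:safe} discussion}

At a fixed confidence level, the rounded MLE allows $n$ of order $N/\Phi$. This is at least of order $N/(S\sqrt A)$ whatever the horizon, and it is of order $N/(S+\sqrt{SA})$ when states do not repeat. The additional loss is then $O(V_{\max}\sqrt{\Phi/N})$, which is no larger in order than that of Claim~\ref{claim}. The price is that $\alpha$ sees fewer trajectories.

The proof in~\cite{Simao} appeals to a positive correlation between the estimate and its training data. Theorem~\ref{thm:df} shows that this dependence does help. If $\hp$ is fitted on separate data, its errors typically add up to a divergence of order $\lambda SA$ over $n$ trajectories. If it is fitted on data that include $\D_n$, the corresponding term in Step~5 is only $\lambda^2SA$.

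Some algorithms need no subsampling. Suppose that a guarantee holds for all input policies at once, on a single high-probability event of the data. This is the case when it is derived from a confidence set of models, which is the approach of~\cite{Petrik,Laroche}. Such a guarantee applies directly to $\hp$. Our lower bounds concern the reduction for general safe algorithms, and they do not say that SPIBB itself fails with an estimated baseline.

\section{Worst-Case Analysis}\label{sec:lower}

We use two families of MDPs. In both, the $s=S-1$ states other than $\xin$ are called \emph{leaves}. At $\xin$, action 1 gives reward 0 and moves to a uniformly random leaf; we say that it \emph{enters}. All other actions terminate. The baseline enters with probability $p$ and plays action 2 otherwise.

\subsection{Two-step MDPs}\label{sec:two}

\subsubsection{Setup}
Let $\Delta=\gamma R_{\max}$. Terminating at $\xin$ gives reward $\Delta/2$. Each leaf has one good action in $\{1,2\}$, which gives $R_{\max}$, while its other actions give $-R_{\max}$. The trajectory then ends. The baseline plays the good actions and has $p=s/(16N)$. Thus $\rho(\pi_b)>\Delta/2$, and the optimal performance is $\Delta$.

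This combines the rarely entered ``forest'' of Sharma et al.~\cite{Sharma} with the unseen-state argument of Rajaraman et al.~\cite{Rajaraman}.

\subsubsection{Algorithm}
The algorithm $\alpha_{\mathrm{MC}}$ makes a single Monte Carlo improvement step, in the spirit of~\cite{Sharma}. Let
\[
N_\wedge=\Big\lceil\frac{128\log(2/\delta)}{\gamma^2(1-\gamma)^2}\Big\rceil .
\]
It computes the average return $\widehat V$ of its $n$ trajectories, and the average return $\widehat Q$ of the first $N_\wedge$ of them that start with action 1. If there are that many and $\widehat Q\ge\widehat V+\Delta/4$, it \emph{switches}: it returns its input policy, modified to play action 1 at $\xin$. Otherwise it returns its input policy.

\subsubsection{Results}

\begin{theorem}[No estimator can reuse all the data]\label{thm:mc}
Let $\delta\in(0,1)$. The algorithm $\alpha_{\mathrm{MC}}$ is $(0,\delta)$-safe. Suppose that $A\ge2$, $N\ge S$ and $\lambda s\ge32N_\wedge$. For every estimator, there is an instance of the above form on which, with probability at least $1-\delta$, the policy $\alpha_{\mathrm{MC}}(\pi_b,\D_n)$ is optimal and
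\[
\rho(\alpha_{\mathrm{MC}}(\hp,\D_n))\le\rho(\pi_b)-\gamma R_{\max}/4 .
\]
\end{theorem}

\begin{proof}
Take any MDP and any policy $\pi$. If $Q^\pi(\xin,1)\ge V^\pi(\xin)$, switching is harmless by (F3). Otherwise, a switch requires $\widehat Q>Q^\pi(\xin,1)+\Delta/8$ or $\widehat V<V^\pi(\xin)-\Delta/8$. It also requires $n\ge N_\wedge$ and $\pi(1|\xin)>0$. Extend the data to an infinite sequence, so that $\widehat Q$ is an average of $N_\wedge$ independent returns. By Hoeffding's inequality, each deviation has probability at most $\exp(-N_\wedge\Delta^2/(128V_{\max}^2))\le\delta/2$. This proves safety.

Now draw the good actions independently and uniformly. Let $J$ count the trajectories of $\D_n$ that enter. Each of them has return $\Delta$, and $\widehat V=(1+J/n)\Delta/2$. So the algorithm switches whenever $N_\wedge\le J\le n/2$, whatever its input policy. With the input $\pi_b$, the result is optimal. We have $\E J=\lambda s/16\ge2N_\wedge$ and $p\le1/16$. By Chernoff's bounds, the switch occurs with probability at least $1-2e^{-\lambda s/128}$.

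With the input $\hp$, the switched policy has performance $\frac\Delta s\sum_xu_x$, where $u_x=2\hp(\text{good action}\,|\,x)-1$ lies in $[-1,1]$. Except with probability $e^{-s/48}$, at most $s/8$ leaves appear in $\D$. Given $\D$ and $\hp$, the good actions of the other leaves are still independent and uniform, so their $u_x$ are independent with nonpositive means. Their sum exceeds $s/8$ with probability at most $e^{-s/128}$. Outside these events, the performance is at most $\Delta/4$.

The exceptional probabilities add up to at most $4e^{-N_\wedge/4}\le\delta$. This holds on average over the good actions, and hence for one choice of them.
\end{proof}

Take $n=N$, $A=2$, $S=32N_\wedge+1$ and $\delta=\delta'=0.1$. Claim~\ref{claim} promises, with probability $0.7$, a loss that vanishes as $N$ grows. For every $N\ge S$, Theorem~\ref{thm:mc} gives an instance with a loss of at least $\gamma R_{\max}/4$ with probability $0.9$. So the claim is false, and no other estimator, Bayesian or not, restores it.

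\subsection{MDPs with loops}\label{sec:loops}

\subsubsection{Setup}
Terminating at $\xin$ now gives reward $R_{\max}$. At a leaf, every action gives reward 0, stays there with probability $1-1/\ell$, and terminates otherwise. Hence $L_x\le\ell$ for all $x$.

Let $B=\lfloor A/2\rfloor$. For each leaf $x$, the set $G_x$ contains one action from each of the pairs $\{1,2\},\dots,\{2B-1,2B\}$, and the baseline is uniform on $G_x$. All these choices are drawn independently and uniformly. Given a set of trajectories, the choices in the pairs with no observed action remain independent and uniform. Paired actions and the count of repeats below are familiar from uniformity testing~\cite{Paninski}.

\subsubsection{Algorithms}
A \emph{test} takes a policy $\pi$ and $n$ trajectories. It has \emph{level} $\delta$ if it rejects with probability at most $\delta$ under $P^n_\pi$, for every MDP and every $\pi$. Such a test defines a $(0,\delta)$-safe algorithm: on rejection return the policy that always plays action 1, and otherwise return $\pi$.

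When $p\le1/2$, a rejection costs at least $R_{\max}/2$ in our instances. It therefore suffices to find tests that reject $(\hp,\D_n)$. These algorithms are adversarial, unlike $\alpha_{\mathrm{MC}}$. They depend on the sets $G_x$, but they are safe in every MDP.

\subsubsection{Results}

\begin{theorem}[Matching lower bound]\label{thm:lower}
For all $\gamma,\delta\in(0,1)$ there is a constant $C_{\gamma,\delta}$ with the following property. Let $S,A\ge2$ and $L\ge1$, and consider an estimator. Suppose that one of these conditions holds:
\begin{enumerate}
\item[(a)] $n\ge S+A$ and $\lambda\big(\sqrt{SA}+S\min\{L,\sqrt A\}\big)\ge C_{\gamma,\delta}$;
\item[(b)] the estimator is held-out, $N\ge SA$ and $\lambda SA\ge C_{\gamma,\delta}$.
\end{enumerate}
Then there are a $(0,\delta)$-safe algorithm $\alpha$ and an instance with $\max_xL_x\le L$ such that
\[
\PP\big(\rho(\alpha(\hp,\D_n))\le\rho(\pi_b)-\gamma R_{\max}/4\big)\ge1-\delta .
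\]
\end{theorem}

\begin{proof}
If the theorem fails, there is a sequence of parameters and estimators for which the conclusion is false and the quantity in (a), or that in (b), tends to infinity. All limits are taken along this sequence or a subsequence. It suffices to find tests of level $\delta$ whose rejection probability, averaged over the sets $G_x$, tends to one. We can then fix the sets. A trajectory of $\D_n$ is called \emph{probed} if its second state is a leaf.

\emph{Part (a): the test.}
If $\lambda S$ is unbounded, Theorem~\ref{thm:mc} gives a contradiction. So assume that $\lambda S$ is bounded.

Fix an integer $k\ge1$, and let $k_x$ be $k$ times the number of probed trajectories whose second state is $x$. Call the data \emph{clean} if every probed trajectory stays at its leaf during steps $2,\dots,k+1$ and, for each leaf $x$, the $k_x$ actions taken there in those steps are distinct and belong to $G_x$. For an input policy $\pi$, let $w_x$ be the probability that $k_x$ independent draws from $\pi(\cdot|x)$ are distinct and belong to $G_x$. The test rejects if the data are clean and $w=\prod_xw_x\le\delta$.

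To check the level in an arbitrary MDP, condition on the first step of every trajectory, which fixes $w$. For each probed trajectory, draw in advance $k$ actions from $\pi$ at its leaf, to be used while it stays there. The data can be clean only if these draws pass the check, which has probability $w$. So the test has level $\delta$.

\emph{Part (a): its power.}
Let $\mu=np$. In our instances, a union bound over early terminations and over pairs of actions at the same leaf gives
\begin{equation}\label{eq:clean}
\PP(\text{not clean})\le\frac{\mu(k-1)}\ell+\frac{\mu k(k-1)}B+\frac{\mu^2k^2}{sB}.
\end{equation}
Here all observed leaf actions lie in the sets $G_x$, so cleanness is determined by $\D$. It implies $k_x\le N_x$. We claim that on clean data, with the input $\hp$,
\begin{equation}\label{eq:w}
\E[w\mid\D,\hp]\le e^{-\Psi},\qquad\text{where }\ \Psi=\sum_{x:\,k_x\ge1}\frac{k_x(k_x-1)}{4N_x}.
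\end{equation}
Consider $k_x$ draws from $\hp(\cdot|x)$, and condition on which of them are actions never seen at $x$ in $\D$. Suppose that there are $i$ such draws. Over the randomness of $G_x$, they are distinct members of $G_x$ with probability at most $2^{-i}$. The other draws are independent draws from a law on at most $N_x$ actions. By (F2), the overall probability is at most
\[
2^{-i}\exp\Big(-\binom{k_x-i}2\Big/N_x\Big)\le\exp\Big(-\binom{k_x}2\Big/(2N_x)\Big),
\]
since $\binom{k_x}2-\binom{k_x-i}2\le iN_x$ and $2^{-i}\le e^{-i/2}$. The sets $G_x$ are conditionally independent, and \eqref{eq:w} follows.

By Markov's inequality, the rejection probability tends to one if the bound \eqref{eq:clean} tends to zero and $\Psi\to\infty$ in probability. Along a subsequence, one of the following two cases holds. In both we use $s\ge S/2$ and $B\ge A/3$.

\emph{Case 1: $\omega=(\lambda\sqrt{SA})^{1/2}\to\infty$.}
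Take $k=\ell=1$ and $\mu=\omega/\lambda=\sqrt{SA}/\omega$. Then $p\to0$, since $n\ge2\sqrt{SA}$. The bound \eqref{eq:clean} is at most $6/\omega^2$. With $J=\sum_xk_x$ and sums over the leaves, the Cauchy--Schwarz inequality gives
\[
\Psi\ge\frac{(J-s)_+^2}{4\sum_xN_x}.
\]
We have $\mu/s\ge\omega/(\lambda S)\to\infty$, so $(J-s)/\mu\to1$ in probability. Also $\E\sum_xN_x=\mu/\lambda$. Hence $1/\Psi=O_{\PP}(1/(\lambda\mu))=O_{\PP}(1/\omega)$.

\emph{Case 2: $\omega=(\lambda S\ell)^{1/6}\to\infty$, where $\ell=\min\{L,\sqrt A\}$.}
Take $\mu=\omega$ and $k=\lceil\ell/\omega^2\rceil$. Since $\lambda S$ is bounded, $\omega=O(\ell^{1/6})$. So $k\to\infty$, and $p\to0$ because $n\ge\ell$. The bound \eqref{eq:clean} is eventually at most $1/\omega+24/\omega^2$.

With probability tending to one, some trajectory is probed. Condition on the index of the first one and on its leaf $x$. The conditional mean of $N_x$ is at most
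\[
\ell\,(1+Np/s)=O\big(\ell\omega/(\lambda S)\big).
\]
Since $\Psi\ge k(k-1)/(4N_x)$, we get $1/\Psi=O_{\PP}(\omega^5/(\lambda S\ell))=O_{\PP}(1/\omega)$. This proves (a).

\emph{Part (b).}
Take $\ell=1$ and $p=sB/(100N)$. Then $p\le1/2$, $sB\to\infty$ and $np\to\infty$. For an input policy $\pi$, let $\Lambda$ be the product of $\mathbf 1\{a\in G_x\}/(B\pi(a|x))$ over the second steps $(x,a)$ of the probed trajectories, with $\Lambda=\infty$ if a denominator vanishes. In any MDP, $\E\Lambda\le1$ under $P^n_\pi$. The test that rejects when $\Lambda\ge1/\delta$ thus has level $\delta$.

The estimator is held-out, so $\D_n$ has law $P^n_{\pi_b}$ given $\hp$ and the sets $G_x$. With the input $\hp$,
\[
\E[\Lambda^{-1/2}\mid\hp,(G_x)_x]=(1-p+p\beta)^n,\qquad\text{where }\ \beta=\frac1s\sum_x\sum_{a\in G_x}\sqrt{\hp(a|x)/B}.
\]
With probability tending to one, at most $sB/50$ of the estimator's trajectories enter. By the Cauchy--Schwarz inequality, the actions that it has seen then contribute at most $1/\sqrt{50}$ to $\beta$. Given its data and $\hp$, the pairs with no observed action contribute independent terms, whose sum has mean at most $1/\sqrt2$ and variance at most $1/(4sB)$.

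Since $1/\sqrt{50}+1/\sqrt2<0.85$, we have $\beta\le0.9$ with probability tending to one. In that case, Markov's inequality bounds the conditional probability of $\Lambda<1/\delta$ by $\delta^{-1/2}e^{-np/10}$, which tends to zero.
\end{proof}

On instances with $\max_xL_x\le L$, we have $\Phi\le\sqrt{SA}+S\min\{L,\sqrt A\}$. Theorems~\ref{thm:safe} and~\ref{thm:lower}(a) therefore match up to a factor that depends only on $\gamma$ and the confidence level. For example, when $S=A$ and states do not repeat, the optimal ratio $N/n$ is of order $S$, while every held-out estimator needs a ratio of order at least $S^2$.

\section{Conclusion}

An estimated baseline cannot in general be substituted for the true one on the whole dataset. It can be substituted on a fraction of order $1/(\sqrt{SA}+S\min\{L,\sqrt A\})$ of its training trajectories. No estimator allows a larger fraction, and held-out estimators allow at most order $1/(SA)$.

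Two questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:df} is needed for the unrounded MLE. Also, the threshold is sharp only at a fixed confidence level. Making the additional failure probability as small as $\eta$ costs a factor $\eta^{-2}$ in our upper bound, and we have not shown that this dependence is optimal.

\end{document}
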